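# Order-Optimal Online Learning for Joint Path and Beam Selection in Multihop mmWave Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A self-backhauled mmWave network must learn a route, and a beam for each hop, while it carries traffic. Zhao et al. modeled this task as a combinatorial unimodal bandit. Their regret bound has leading term $EL^2(D_H/D_L)^2\Delta_{\max}\log T/\Delta_{\min}^2$, where $E$ is the number of links, $L$ is the path length, and $D_L,D_H$ are known bounds on the cost difference of adjacent beams. We give an algorithm, Trim-and-Dither JPBS (TD-JPBS), that uses neither bound and allows arbitrarily dependent links with unbounded delays. Let $\kappa=\Delta_{\min}/D_L\le D_H/D_L$. At every horizon, its regret is $O(E(L+L^{1/3}\kappa^{2/3})\log T/\Delta_{\min})$. As $T\to\infty$, the bound improves to $O(E(L+\kappa^{2/3})\log T/\Delta_{\min})$, so the costs of routing and of beam search add instead of multiplying. We prove that the first rate is optimal up to logarithmic factors at polynomial horizons, and that the second is optimal up to an absolute constant.

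## I. Introduction

Millimeter-wave links are short and highly directional, so a packet from a macro base station often crosses several relays before it reaches the user. Its delay depends on the route and on the beam used at every hop. Codebooks are large, and the channel statistics have to be learned from the traffic itself.

Zhao et al. [1] formulated this as the online joint path and beam selection (JPBS) problem. They assumed that the expected cost of a link is unimodal over its $B$ beams, and that the expected costs of adjacent beams differ by an amount in a known range $[D_L,D_H]$. Their main theorem bounds the regret of their algorithm, CULCB-JPBS, by

$$O\left(\frac{\Delta_{\max}EL^2(D_H/D_L)^2\log T}{\Delta_{\min}^2}+\frac{D_HL\log T}{D_L^2}\right),\tag{1}$$

where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest suboptimality gaps. Ignoring unimodality and running CombUCB1 [2] gives $O(ELB\log T/\Delta_{\min})$. Both bounds multiply a factor for the path length by a factor for the beam search.

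This paper determines how much of that product is necessary. Write $\kappa=\Delta_{\min}/D_L$. Moving one beam of the optimal action to a neighbor shows that $\kappa\le D_H/D_L$. The contributions are as follows, and Table I compares them with earlier bounds.

(1) We design TD-JPBS and bound its regret at every horizon (Theorem 1 and Corollary 1). The bound improves (1) by a factor of order at least $L(D_H/D_L)^{4/3}\Delta_{\max}/\Delta_{\min}$, and its order never exceeds $ELB\log T/\Delta_{\min}$. The algorithm needs no slope information, and the analysis needs only second moments.

(2) We show that the optimal worst-case coefficient of $\log T$ is a *sum* of a routing term and a beam term. This holds for every level of dependence between links (Theorem 2).

(3) We show that the sum cannot be attained at polynomial horizons. There the beam term must carry a power of $L$, and the right exponent is $1/3$ (Theorem 3).

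**TABLE I. Regret bounds, in units of $E\log T/\Delta_{\min}$**

| Algorithm | Links | Horizon | Bound |
|---|---|---|---|
| CULCB-JPBS [1] (first term) | arbitrary | finite | $L^2(D_H/D_L)^2\Delta_{\max}/\Delta_{\min}$ |
| CombUCB1 [2] | arbitrary | finite | $LB$ |
| RegretMED [3] | independent | $T\to\infty$ | $B$ |
| TD-JPBS | arbitrary | finite | $\min\{LB,\ L+L^{1/3}\kappa^{2/3}\}$ |
| TD-JPBS | arbitrary | $T\to\infty$ | $L+\min\{B,\kappa^{2/3}\}$ |
| TD-JPBS | independent | $T\to\infty$ | $1+\min\{B,\kappa^{2/3}\}$ |

## II. Related Work

### A. Beam Alignment and Online Routing

Hashemi et al. [4] used unimodality to align the beams of one mmWave link. Talebi et al. [5] studied online routing with independent geometric delays and no beam choice. The closest work to ours is [1], which treats the two decisions together and whose formulation we follow.

### B. Unimodal Bandit

Yu and Mannor [6] proposed a stochastic golden-section search, and Combes and Proutiere [7] gave an asymptotically optimal policy for one unimodal set of arms. Zhao et al. [8], [9] studied several unimodal clusters, which corresponds to $L=1$. These works do not address how estimation errors accumulate along a path. Our subroutine is a three-point interval search of the kind used in [10], [11]. We stop it once another comparison would cost more than sampling all the remaining beams.

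### C. Combinatorial Bandit

Kveton et al. [2] proved that the product of the action size and the number of arms is unavoidable for general action sets. We reuse their construction with identical links in Theorem 2. Degenne and Perchet [12] and Perrault et al. [13] gave covariance-dependent bounds, which still contain $LB$ when links are strongly correlated. General structured-bandit methods [14] attain the optimal asymptotic constant in parametric models, but specify it only through an optimization problem.

Our algorithm borrows several tools. Epochs with a gap-weighted experimental design come from Wagenmaker et al. [3]. The design is computed by coordinate descent on a log-barrier, as in Agarwal et al. [15]; Qin and Zhang [16] give a semi-bandit version. Beam probabilities adapt inverse-gap weighting [17]. We truncate observations in the spirit of [18], and split dependent variables into independent classes as in [19].

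Theorem 3 uses moment-matching priors [20], obtained by duality from the approximate degree of OR [21], [22]. Its product inequality is a form of indistinguishability amplification [23].

## III. System Model and Problem Formulation

### A. System Model

The network is a directed graph with $E$ links, a source and a destination. Parallel links are allowed. A *path* is a simple source-to-destination path. Every link lies on a path, and every path has at most $L\le E$ links. Each link has beams $1,\dots,B$, with $B\ge2$. An *arm* is a link-beam pair $e=(l,b)$.

In round $t$, arm $e$ has cost $X_e(t)\ge0$ with mean $\theta_e$. The arrays $(X_e(t))_e$ are i.i.d. over $t$, and units are chosen so that

$$\mathbb E[X_e(t)^2]\le1.$$

This includes costs in $[0,1]$, the scale on which [1] applies Hoeffding's inequality. It also includes geometric delays with mean at most $C_{\max}$, after division by $\sqrt2C_{\max}$.

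The network has *dependence level* $\rho\in\{1,\dots,L\}$ if every path can be split into at most $\rho$ sets of links such that, within each set, the vectors $(X_{l,b}(t))_b$ are mutually independent. Independent links give $\rho=1$. The value $\rho=L$ is always valid, so this definition imposes no restriction.

### B. Problem Formulation

An *action* $\boldsymbol a$ is a path with one beam on each of its links, viewed as a set of arms. Its expected cost is $\mu_{\boldsymbol a}=\sum_{e\in\boldsymbol a}\theta_e$. In each round the learner plays an action $\boldsymbol a(t)$ and observes the costs of its arms.

As in (1), the optimal action $\boldsymbol a^*$ is unique. Put $\Delta_{\boldsymbol a}=\mu_{\boldsymbol a}-\mu_{\boldsymbol a^*}\le L$ and $\Delta_{\min}=\min_{\boldsymbol a\ne\boldsymbol a^*}\Delta_{\boldsymbol a}\le1$. The expected regret and the gap of link $l$ are

$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{\boldsymbol a(t)},\qquad \Delta_l=\min\Big\{1,\ \max\big\{\Delta_{\min},\min_{\boldsymbol a\text{ uses }l}\Delta_{\boldsymbol a}\big\}\Big\}.$$

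**Assumption 1** *[Unimodality].* For each link $l$, the sequence $\theta_{l,1},\dots,\theta_{l,B}$ is first nonincreasing and then nondecreasing.

**Assumption 2** *[Slopes].* $0<D_L\le|\theta_{l,b+1}-\theta_{l,b}|\le D_H$ for all $l$ and all $b<B$.

Theorem 1 does not need Assumption 2. It is stated in terms of the following quantity.

**Definition 1.** For $\delta>0$, the *crowding number* $K(\delta)$ is the largest $m$ such that some link has $m$ beams whose expected costs lie in a closed interval of length $\delta/\sqrt m$.

The function $K$ is nondecreasing, and $1\le K\le B$. It measures how many beams are cheaper to sample one by one, at precision $\delta$, than to separate by comparisons.

## IV. Trim-and-Dither Joint Path and Beam Selection

We first describe the routine that removes beams from one link, and then the full algorithm. Logarithms are natural, $T\ge2$, and $\beta=2\log T$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

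### A. Trimming the Beams of One Link

**Algorithm 1: Trim$(S',\delta)$**, for a set $S'$ of beams of one link.

Set $r=1$. While $m=|S'|$ satisfies $m\ge4$ and $mr^2\ge\delta^2$:

1. Let $i=\lfloor m/4\rfloor$. Take the $i$-th, $2i$-th and $3i$-th beams of $S'$ in index order. Estimate each by averaging $\min\{X,1/r\}$ over $\lceil\beta/r^2\rceil$ fresh observations.
2. Let $b$ and $b'$ have the largest and smallest estimates. If these differ by more than $6r$, delete $b$ and all beams of $S'$ on the side of $b$ away from $b'$, and reset $r=1$. Otherwise halve $r$.

Trim always terminates and never empties $S'$. With high probability it keeps the link's best beam, leaves $O(K(\delta))$ beams, and uses $O(K(\delta)\beta/\delta^2)$ observations (Lemma 2).

### B. The TD-JPBS Algorithm

The algorithm maintains a set $S$ of surviving arms. Let $S_l$ be the surviving beams of link $l$, and let $\mathcal A(S)$ be the set of actions contained in $S$. A link survives if $S_l\ne\emptyset$, and a path survives if all its links do. A *probe* is a use of an arm whose observation enters an estimate.

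Two ideas drive the design. First, each arm gets its own error tolerance, and arms with similar tolerances are trimmed together. Second, the links of a path choose their probes independently at random, which we call dithering. The error caused by sharing time among beams is then independent across links, even when the channels are not.

**Algorithm 2: TD-JPBS.** The inputs are the graph, $T$ and $\rho$ (by default $\rho=L$). Initially $S$ contains all arms and $\hat\theta\equiv0$. In epoch $k=1,2,\dots$, set $\epsilon=L2^{-k}$ and do the following.

1. **Prune.** For $\boldsymbol a\in\mathcal A(S)$ put
$$\hat\mu_{\boldsymbol a}=\sum_{e\in\boldsymbol a}\hat\theta_e,\qquad \hat\Delta_{\boldsymbol a}=\hat\mu_{\boldsymbol a}-\min_{\boldsymbol a'\in\mathcal A(S)}\hat\mu_{\boldsymbol a'},\qquad c(\boldsymbol a)=\hat\Delta_{\boldsymbol a}+\epsilon.$$
The function $c$ stays fixed during the epoch. The *witness* of $e\in S$ is an action in $\mathcal A(S)$ that contains $e$ and has the least $\hat\Delta$ among such actions. Delete all arms whose witnesses have $\hat\Delta>2\epsilon$. If only one action remains, play it forever.

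2. **Coarse trim.** For each surviving link run Trim$(S_l,\epsilon)$, probing an arm by playing its witness. Then set $\Lambda_k=\log(2|S|)$, and let $E_k$ be the number of surviving links.

3. **Set tolerances.** The *default beam* of link $l$ is a minimizer of $\hat\theta_{l,b}$ over $S_l$. Let $g_{l,b}\ge0$ be the excess of $\hat\theta_{l,b}$ over this minimum. For a surviving path $p$, let $c(p)$ be the value of $c$ when all its links use default beams. Using Lemma 3, find weights $\eta_p>0$ on at most $E_k+1$ surviving paths whose loads $f_l=\sum_{p\ni l}\eta_p$ satisfy
$$\sum_p\eta_pc(p)=E_k,\qquad \sum_{l\in p}\frac1{f_l}\le2c(p)\quad\text{for every surviving path }p.\tag{2}$$
Give each arm $e=(l,b)\in S$ the tolerance
$$w_e=\frac1{180}\Big(\frac1{f_l}+g_e+\frac\epsilon L\Big).\tag{3}$$

4. **Fine trim.** For $j\ge0$ let $v_j=2^j\epsilon/(180L)$ and $\delta_j=v_j\sqrt{\beta/\Lambda_k}$. Each link runs Trim$(\{b\in S_l:v_j\le w_{l,b}<2v_j\},\delta_j)$ on its nonempty classes in turn. The links work in parallel. Until all have finished, play a weighted path that minimizes (its number of plays in this step)$/\eta_p$. Each unfinished link on that path makes its next probe, and the other links use their default beams.

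5. **Dither and estimate.** Set
$$\lambda=\frac{36\beta}\epsilon,\qquad \lambda'=\frac{36(\rho\beta+L\Lambda_k)}\epsilon,\qquad n_e=\frac\lambda{w_e}+\frac{\Lambda_k}{w_e^2},$$
$$M=180\max\Big\{\lambda',\ \max_l\sum_{b\in S_l}n_{l,b}w_{l,b}\Big\}.$$
Play each weighted path $\lceil M\eta_p\rceil$ times, in a fixed order. Let $N_l$ be the resulting number of uses of link $l$. At each use, independently of everything else, link $l$ probes $b\in S_l$ with probability $n_{l,b}/N_l$. With the remaining probability it uses its default beam without probing. Finally set
$$\hat\theta_e=\frac1{n_e}\sum_{\text{probes of }e\text{ in this step}}\min\{X_e(t),1/w_e\}.$$

The probabilities in Step 5 are well defined. Indeed, $N_l\ge Mf_l$ and $180w_{l,b}f_l\ge1$ give

$$N_l\ge\sum_{b\in S_l}n_{l,b},\qquad N_lw_{l,b}\ge\lambda'.\tag{4}$$

**Theorem 1.** *Let $\Lambda=\log(2EK(1))$. Under Assumption 1, for every $T\ge2$, TD-JPBS satisfies*

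$$R(T)=O\left(\sum_l\frac1{\Delta_l}\left[\big(\rho+K(\Delta_l)\big)\log T+L\Lambda\,K\Big(\frac{\Delta_l}L\sqrt{\frac{\log T}\Lambda}\Big)\right]\right).$$

**Corollary 1.** *Suppose also that the lower bound in Assumption 2 holds, and let $\kappa=\Delta_{\min}/D_L$. Then $\Lambda=O(\log(2E/D_L))$, and both of the following hold for every $T\ge2$:*

$$R(T)=O\Big(\frac E{\Delta_{\min}}\min\{LB,\ L+L^{1/3}\kappa^{2/3}\}\log T\Big),\tag{5}$$

$$R(T)=O\Big(\frac E{\Delta_{\min}}\Big[\big(\rho+\min\{B,\kappa^{2/3}\}\big)\log T+L\Lambda+\kappa^{2/3}(L\Lambda^2\log T)^{1/3}\Big]\Big).\tag{6}$$

**Proof outline for Theorem 1:**

(1) By (2), the tolerances along any action sum to a small fraction of $c(\boldsymbol a)$.

(2) We split the estimation error into a dithering part and a channel part. Only the dithering part depends on the number of beams, and only the channel part depends on $\rho$. This is why the two costs add.

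(3) A beam with tolerance $w$ costs $O(\lambda+\Lambda_k/w)$ regret. The coarse trim limits the number of beams that pay $\lambda$. The fine trim limits the number that have small $w$.

The full proofs are in Appendices VIII-A and VIII-B.

**Remark:** Neither bound involves $D_H$, and both remain valid if the alternative containing $B$ is dropped from the minimum. No initial pass over the $EB$ arms is needed. On an acyclic graph, the witnesses and the weights are found by polynomially many shortest-path computations.

## V. Lower Bounds

Fix $B\ge2$ and positive $\Delta,D_L,D_H$ with

$$\max\{\Delta,D_L\}\le D_H/5,\qquad \max\{\Delta,BD_L\}\le1/20.\tag{7}$$

Up to the constants, every instance satisfying Assumptions 1 and 2 obeys (7) with $\Delta=\Delta_{\min}$. In this section $\kappa=\Delta/D_L$.

Fix the cost laws to be either Bernoulli or geometric delays divided by 8; the results hold for both. An instance is *admissible* if it has these laws, satisfies Assumptions 1 and 2, and has a unique optimal action. Policies may know $T,\rho,D_L$ and $D_H$.

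### A. Long Horizons

A policy is *consistent* if $R(T)=o(T^\alpha)$ for all $\alpha>0$ on every admissible instance with dependence level $\rho$.

**Theorem 2.** *Assume (7) and $1\le\rho\le L\le E/2$. There is an acyclic network with at most $E$ links and paths of at most $L$ links, and an admissible instance on it with dependence level $\rho$ and $\Delta_{\min}=\Delta$, on which every consistent policy has*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}=\Omega\Big(\frac E\Delta\big(\rho+\min\{B,\kappa^{2/3}\}\big)\Big).$$

Thus the coefficient of $\log T$ in (6) is optimal up to an absolute constant. The proof is in Appendix VIII-C.

### B. Polynomial Horizons

**Theorem 3.** *Assume (7), $L\ge300$, $E\ge C_0L\log^2L$ for a suitable absolute constant $C_0$, and $T\ge BL^2/\Delta^2$. There is an acyclic network with at most $E$ links and paths of $L$ links, and a finite family of admissible instances on it, with the following properties.*

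*Every member has independent links and $\Delta_{\min}\ge\min\{D_L,\Delta/E\}$. If a policy has $R(T)\le T\Delta/8$ on every member, then on some member with $\Delta\le\Delta_{\min}\le3\Delta$ it has*

$$R(T)=\Omega\left(\frac{E\min\{LB,\ L+L^{1/3}\kappa^{2/3}\}}{\Delta\log^6L}\right).$$

**Proof outline for Theorem 3:** Each hop offers $O(\log^2L)$ links, some of which hide a beam that is better by about $\Delta/L$. The quality of a route depends on how many hops contain such a link. We use two priors that disagree on this number but agree on every small set of links. To tell them apart, the learner must search single links at precision $\Delta/L$. Appendix VIII-D gives the details.

**Remark:** The hypothesis on the policy is weak. Any guarantee such as (1) or (5) implies it once $T$ exceeds a polynomial in $E,B,1/\Delta$ and $1/D_L$. At such polynomial horizons, (5) is therefore optimal up to logarithmic factors. In particular, the second term of Theorem 1 cannot be dropped, even for independent links.

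## VI. Discussions

### A. Other Applications

The proof of Theorem 1 uses little about paths. It applies whenever the learner selects one of several sets of components, none containing another, and tunes a unimodal parameter on each selected component.

### B. Limitations

Optimality here is in the worst case over networks and instances with the given parameters. We do not claim the best constant on each instance. The regret bound holds on every directed graph, but polynomial running time is claimed only for acyclic graphs. The constants are not optimized, and we report no experiments.

## VII. Conclusion and Future Work

For arbitrarily dependent links, the optimal worst-case coefficient of $\log T$ in the JPBS problem is $\Theta(E(L+\min\{B,\kappa^{2/3}\})/\Delta_{\min})$. At polynomial horizons the optimal rate is (5), up to logarithmic factors. One algorithm attains both without knowing the slopes.

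Three questions remain: (1) closing the logarithmic gap between Theorems 1 and 3; (2) learning $\rho$ from data when it is smaller than $L$; (3) efficient implementation on graphs with cycles.

## VIII. Appendix

### A. Proof of Theorem 1

The *spread* of a set of beams of one link is the difference between its largest and smallest expected costs.

**Lemma 1.** *Let $\delta>0$.*

*(a) Any $m>K(\delta)$ beams of one link have spread at least $m\delta/(2K(\delta))^{3/2}$.*

*(b) For $x\ge1$, $K(x\delta)\le2x^{2/3}K(\delta)$. Hence $\sum_{j\ge0}2^{-j}K(2^j\delta)=O(K(\delta))$.*

*(c) If $A\ge1$ and $0<y\le Ay'$, then $yK(\delta/\sqrt y)\le2Ay'K(\delta/\sqrt{y'})$.*

*(d) Under Assumption 1 and the lower bound in Assumption 2, $K(\delta)\le\max\{4,(4\delta/D_L)^{2/3}\}$.*

*Proof.* Write $K=K(\delta)$.

(a) Any $K+1$ beams have spread greater than $\delta/\sqrt{K+1}\ge\delta/\sqrt{2K}$. Sort the $m$ beams by cost. They contain $\lfloor(m-1)/K\rfloor\ge m/(2K)$ consecutive blocks of $K+1$ beams that overlap only at endpoints. Add the spreads of these blocks.

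(b) If $m=K(x\delta)>K$, then (a) gives $m\delta/(2K)^{3/2}\le x\delta/\sqrt m$. Rearranging gives the claim.

(c) If $y\le y'$, apply (b) with $x=\sqrt{y'/y}$. Otherwise use the monotonicity of $K$.

(d) An interval of length $\delta/\sqrt K$ contains the costs of at most $1+\delta/(D_L\sqrt K)$ beams on each monotone side. So $K\le2+2\delta/(D_L\sqrt K)$. For $K>4$ this gives $K^{3/2}\le4\delta/D_L$. □

Call an estimate in Trim *accurate* if it is within $3r$ of the true mean. Its $n\ge\beta/r^2$ observations are taken at predictable times. They are therefore i.i.d. given the history at the start of the estimate. Apply Fact 1 to the variables $r\min\{X,1/r\}$. Except with probability $2\exp(-\beta)$, the estimate is within $r+\beta/(nr)\le2r$ of its expectation. By Fact 2 its bias is at most $r/4$. So it is inaccurate with conditional probability at most $2\exp(-\beta)$.

**Lemma 2.** *As long as all its completed estimates are accurate, Trim$(S',\delta)$ deletes no best beam of the link and uses $O(K(\delta)\beta/\delta^2)$ probes. If it ends with all estimates accurate, it leaves at most $44K(\delta)$ beams.*

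*Proof.* A deletion implies $\theta_{l,b}>\theta_{l,b'}$. By unimodality, every deleted beam then has expected cost at least $\theta_{l,b}$, so it is not a best beam.

Let $K=K(\delta)$ and suppose that currently $m\ge4K$. The costs are monotone on ranks $i,\dots,2i$ or on ranks $2i,\dots,3i$. Each range has $i+1>m/4\ge K$ beams. By Lemma 1(a), two of the three tested beams differ in mean by at least $m\delta/(12K^{3/2})$.

This difference is at most $24r$. For $r=1$ this holds because means lie in $[0,1]$. For $r<1$, the same beams were just tested at resolution $2r$ without a deletion. Their estimates were then within $12r$ of each other, with errors at most $6r$. Hence

$$r^{-2}\le\frac{288^2K^3}{m^2\delta^2}\le\frac{(44K)^3}{m^2\delta^2}\qquad\text{whenever }m\ge4K.$$

So the loop cannot stop while $m\ge44K$.

The loop condition gives $r^{-2}\le m/\delta^2$ for every test that is run. The tests on a fixed set use at most $8\beta/r^2$ probes, where $r$ is the last resolution used. This is at most

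$$\frac{8\beta}{\delta^2}\min\Big\{m,\frac{(44K)^3}{m^2}\Big\}.$$

Each deletion removes at least $i\ge m/8$ beams. Summing a geometric series on each side of $m=44K$ gives $O(K\beta/\delta^2)$. □

Each surviving link lies on a surviving path. This is because all arms of a surviving arm's witness survive Step 1, and Trim never empties a set.

**Lemma 3.** *Weights satisfying (2) exist on at most $E_k+1$ paths. On an acyclic graph they can be computed with polynomially many arithmetic operations.*

*Proof.* Let $\Phi(\eta)=\sum_p\eta_pc(p)-\sum_l\log f_l$, with the last sum over surviving links. Let $c_l\ge\epsilon$ be the least $c(p)$ among surviving paths through $l$. Start by adding, for each $l$, weight $1/c_l$ to such a cheapest path. Then $\sum_p\eta_pc(p)=E_k$ and $f_l\ge1/c_l$.

While some path has $A_p:=\sum_{l\in p}1/f_l>2c(p)$, add $1/(2A_p)$ to its weight. Since $\log(1+x)\ge3x/4$ on $[0,1/2]$, this lowers $\Phi$ by at least $3/8-1/4=1/8$. Then rescale $\eta$ so that $\sum_p\eta_pc(p)=E_k$. This scaling minimizes $\Phi$ along the ray through $\eta$, so it does not raise $\Phi$.

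After rescaling, $f_l\le E_k/c_l$. So $\Phi$ falls by at most $E_k\log E_k$ in total, and (2) holds after at most $8E_k\log E_k$ iterations. The loads and the total cost are $E_k+1$ linear functions of $\eta$. A basic nonnegative solution with the same values uses at most $E_k+1$ paths.

Finally, $c(p)$ is additive over links up to a constant. Each search above is thus a shortest-path problem. □

**Lemma 4.** *Given any history before Step 5, with probability at least $1-7\exp(-\beta)$ the new estimates satisfy*

$$|\hat\mu_{\boldsymbol a}-\mu_{\boldsymbol a}|\le c(\boldsymbol a)/6\qquad\text{for all }\boldsymbol a\in\mathcal A(S).\tag{8}$$

*Proof.* If $\boldsymbol a$ uses path $p$, then $c(\boldsymbol a)=c(p)+\sum_{e\in\boldsymbol a}g_e$. By (2) and (3),

$$W_{\boldsymbol a}:=\sum_{e\in\boldsymbol a}w_e\le\frac{2c(p)+\sum_{e\in\boldsymbol a}g_e+\epsilon}{180}\le\frac{c(\boldsymbol a)}{60}.\tag{9}$$

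Let $d=\exp(\Lambda_k)/2\ge|S|$. For $e=(l,b)\in S$ put $Y_e(t)=\min\{X_e(t),1/w_e\}$ and

$$U_e=\frac1{N_l}\sum_tY_e(t),\qquad V_e=\frac1{N_l}\sum_tw_eY_e(t)^2.$$

These sums run over all $N_l$ rounds of Step 5 that use link $l$, whether or not $e$ is probed.

*Dithering error.* Condition on the full cost arrays of Step 5. Let $\lambda_e=n_ew_e=\lambda+\Lambda_k/w_e$. The variables $w_eY_e(t)\mathbf 1\{e\text{ is probed at }t\}$ are independent over $t$ and lie in $[0,1]$. Their sum is $\lambda_e\hat\theta_e$. Their means sum to $\lambda_eU_e$, and their second moments sum to $\lambda_eV_e$. Fact 1 gives

$$\mathbb E\exp\big(\lambda_e(|\hat\theta_e-U_e|-V_e)\big)\le2.$$

Let $\xi_e=(|\hat\theta_e-U_e|-V_e-w_e)_+$. Since $\lambda\le\lambda_e$ and $\lambda_ew_e\ge\Lambda_k$,

$$\mathbb E\exp(\lambda\xi_e)\le1+2\exp(-\Lambda_k)=1+1/d.$$

It follows that $\mathbb E\exp(\lambda\max_b\xi_{l,b})\le1+|S_l|/d$. Given the costs, these maxima are independent across links. Hence $\mathbb E\exp(\lambda\sum_l\max_b\xi_{l,b})\le\exp(1)<3$. By Markov's inequality, except with probability $3\exp(-\beta)$, we have $\sum_l\max_b\xi_{l,b}\le\beta/\lambda$. In that case every $\boldsymbol a\in\mathcal A(S)$ satisfies

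$$\sum_{e\in\boldsymbol a}|\hat\theta_e-U_e|\le\sum_{e\in\boldsymbol a}V_e+W_{\boldsymbol a}+\epsilon/36.\tag{10}$$

*Channel error.* Now remove the conditioning on the costs. Call a nonempty $J\subseteq S$ *free* if its arms lie on distinct, mutually independent links. For free $J$, the variables $\lambda'Y_e(t)/N_l$ with $e\in J$ are independent. By (4) they lie in $[0,1]$, and their second moments sum to at most $\lambda'\sum_{e\in J}w_e$. By Fact 1,

$$\Big|\sum_{e\in J}(U_e-\mathbb EU_e)\Big|\le\sum_{e\in J}w_e+\frac{\beta+|J|\Lambda_k}{\lambda'},$$

except with probability $2\exp(-\beta)(2d)^{-|J|}$. The same holds for $V$, because $0\le w_eY_e^2\le Y_e$.

There are at most $d^j$ sets of size $j$. So both bounds hold for all free sets, except with probability $4\exp(-\beta)$. Split $\boldsymbol a$ into at most $\rho$ free sets and use $\mathbb EV_e\le w_e$. This gives

$$\Big|\sum_{e\in\boldsymbol a}(U_e-\mathbb EU_e)\Big|\le W_{\boldsymbol a}+\frac\epsilon{36},\qquad \sum_{e\in\boldsymbol a}V_e\le2W_{\boldsymbol a}+\frac\epsilon{36}.\tag{11}$$

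Fact 2 gives $|\mathbb EU_e-\theta_e|\le w_e/4$. Combining this with (10) and (11) yields $|\hat\mu_{\boldsymbol a}-\mu_{\boldsymbol a}|\le5W_{\boldsymbol a}+\epsilon/12$. Now apply (9) and $\epsilon\le c(\boldsymbol a)$. □

*Proof of Theorem 1.* A *failure* is an inaccurate Trim estimate or a violation of (8). Within $T$ rounds, each link starts at most $T$ Trim estimates, and Step 5 starts at most $T$ times. So a failure occurs by round $T$ with probability at most $9ET\exp(-\beta)=9E/T$. This contributes at most $9EL$ to the regret.

It remains to bound the total expected regret of the process that ignores the horizon and halts when the first failure is completed.

*Invariant.* We claim that at the start of each epoch of this process,

$$\boldsymbol a^*\in\mathcal A(S),\qquad|\hat\Delta_{\boldsymbol a}-\Delta_{\boldsymbol a}|\le\Delta_{\boldsymbol a}/2+2\epsilon\quad\text{for all }\boldsymbol a\in\mathcal A(S).\tag{12}$$

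This holds in epoch 1, where $\hat\Delta\equiv0$ and $2\epsilon=L$. Assume it holds in epoch $k$. Then $\hat\Delta_{\boldsymbol a^*}\le2\epsilon$, so $\boldsymbol a^*$ survives Step 1. By Lemma 2 it also survives Steps 2 and 4.

Moreover $c(\boldsymbol a)\le\frac32\Delta_{\boldsymbol a}+3\epsilon$. So by (8), the new estimate of $\mu_{\boldsymbol a}$ has error at most $\Delta_{\boldsymbol a}/4+\epsilon/2$. The smallest new estimate is therefore within $\epsilon/2$ of $\mu_{\boldsymbol a^*}$. The new gap estimates have error at most $\Delta_{\boldsymbol a}/4+\epsilon$, which proves (12) for epoch $k+1$.

By (12), every action available at the start of the epoch satisfies

$$\Delta_{\boldsymbol a}\le2\hat\Delta_{\boldsymbol a}+4\epsilon\le4c(\boldsymbol a).\tag{13}$$

In particular, the witness of an arm that survives Step 1 has gap at most $8\epsilon$. If $8\epsilon<\Delta_{\min}$, all these witnesses equal $\boldsymbol a^*$ and the algorithm commits to it. Any commitment is to $\boldsymbol a^*$ and costs nothing. Hence link $l$ takes part in Steps 2–5 only when $\epsilon\ge\Delta_l/8$.

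*Regret of one epoch.* Step 2 leaves $|S|\le44EK(\epsilon)\le88ELK(1)$. Hence $\Lambda_k\le8\Lambda$. Define

$$F(\epsilon)=\frac{L\Lambda}\epsilon K\Big(\frac\epsilon L\sqrt{\beta/\Lambda}\Big),\qquad Q(\epsilon)=\frac{(\rho+K(\epsilon))\beta}\epsilon+F(\epsilon).$$

By Lemma 2, Step 2 costs $8\epsilon\cdot O(K(\epsilon)\beta/\epsilon^2)=O(Q(\epsilon))$ per link.

In Step 4 or Step 5, let the *bill* of a link be the sum of $w_e$ over its probes. Lemma 1(b) and (c) give

$$\sum_{j\ge0}\frac{\Lambda_kK(\delta_j)}{v_j}=O\Big(\frac{\Lambda_kK(\delta_0)}{v_0}\Big)=O(F(\epsilon)).\tag{14}$$

In Step 4, class $j$ uses $O(K(\delta_j)\Lambda_k/v_j^2)$ probes, each with tolerance below $2v_j$. So every bill is at most some $Q'=O(F(\epsilon))$. Since $w_e\ge1/(180f_l)$, link $l$ makes at most $180Q'f_l$ probes. The step is thus over once every weighted path has been played $180Q'\eta_p$ times. By the scheduling rule, no path is played more than $\lceil180Q'\eta_p\rceil$ times.

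In Step 5, the expected bill of link $l$ is

$$\sum_{b\in S_l}\Big(\lambda+\frac{\Lambda_k}{w_{l,b}}\Big)\le44K(\epsilon)\lambda+44\sum_j\frac{\Lambda_kK(\delta_j)}{v_j}=O(Q(\epsilon)),$$

by Lemma 2 and (14). Also $\lambda'=O(Q(\epsilon))$, so $M=O(Q(\epsilon))$.

In each of the two steps, path $p$ is therefore played at most $1+O(Q(\epsilon))\eta_p$ times. Charge $L$ for its first play. By (13), each other play costs at most $4c(p)+4\sum_{e\in\boldsymbol a}g_e$.

By (2), the terms $4c(p)$ add up to $O(E_kQ(\epsilon))$. Default beams have $g_e=0$, and probes have $g_e\le180w_e$. So the terms $4g_e$ add up to at most 720 times the sum of the bills. The expected regret of the epoch is thus $O(E_k(Q(\epsilon)+L))$.

*Sum over epochs.* Charge $O(Q(\epsilon)+L)$ to each surviving link. By Lemma 1(b), the sum of $Q(\epsilon)$ over the epochs with $\epsilon\ge\Delta_l/8$ is $O(Q(\Delta_l))$. There are at most $\log_2(8L/\Delta_l)=O(\Lambda/\Delta_l)$ such epochs, so the terms $L$ add up to $O(F(\Delta_l))$. The failure term $9EL$ is also $O(\sum_lF(\Delta_l))$.

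Hence $R(T)=O(\sum_lQ(\Delta_l))$. By Lemma 1(b), replacing $\beta$ with $\log T$ changes only the constant. □

### B. Proof of Corollary 1

Write $\Delta=\Delta_{\min}\le\Delta_l$. Lemma 1(b) gives $Q(\Delta_l)\le2Q(\Delta)$, so $R(T)=O(EQ(\Delta))$. Lemma 1(d) and $K\le B$ now give (6) and the bound on $\Lambda$.

For (5), let $H=ELK(\Delta/L)/\Delta$. By Lemma 1(d) and $K\le B$, it suffices to show $R(T)=O(H\log T)$.

Suppose $\Lambda\le\beta$. Lemma 1(c) gives $EF(\Delta)\le2H\beta$, and Lemma 1(b) gives $\rho+K(\Delta)\le3LK(\Delta/L)$. The claim follows.

Suppose $\Lambda>\beta$. Then Lemma 1(b) gives $H\ge EK(1)/2>T^2/4$. Also $H\ge EL\ge L^2$. So $R(T)\le LT\le2H$. □

### C. Proof of Theorem 2

*Cost profiles.* Both lower bounds use the following mean profiles. The *plain* profile is $\psi(b)=\frac12+(b-1)D_L$. For a depth $0<\delta\le2\Delta$, let

$$m=\max\big\{1,\min\{B,\lfloor(\delta/D_L)^{2/3}\rfloor\}\big\},\qquad\text{so that}\quad(m-1)D_L\le\delta/\sqrt m.$$

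For $1\le j\le m$, the *dipped* profile is

$$\psi_j(b)=\begin{cases}\psi(b)+2(j-b)D_L,&b<j,\\ \frac12-\delta,&b=j,\\ \psi(b),&b>j.\end{cases}$$

The *reference* profile with minimum $y$ equals $y$ at $b=1$, and $y+\Delta+(b-1)D_L$ for $b\ge2$.

All these profiles are unimodal. Their steps lie between $D_L$ and $4\Delta+D_L\le D_H$. By (7), all means used below lie in $[1/3,2/3]$.

We have $|\psi_j(j)-\psi(j)|\le2\delta$, and $|\psi_j(b)-\psi(b)|\le2\delta/\sqrt m$ for $b\ne j$. By Fact 3, every beam $b$ satisfies

$$\frac1m\sum_{j=1}^m\mathrm{KL}\big(\psi(b),\psi_j(b)\big)\le\frac{128\delta^2}m.\tag{15}$$

*The instance.* Let $h\in\{1,\rho\}$. Take $n=\lfloor E/h\rfloor\ge2$ disjoint routes of $h$ links each. Then $n-1\ge E/(3h)$. All links of a route share one cost vector. Its coordinates are independent, and different routes are independent.

Route 1 has the reference profile with $y=\frac12-\Delta/h$. The other routes are plain. This instance has dependence level $\rho$ and $\Delta_{\min}=\Delta$.

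Let $\delta=2\Delta/h$. For $i\ge2$, alternative $(i,j)$ gives route $i$ the profile $\psi_j$. It is admissible, and every action off route $i$ has gap at least $\Delta$ in it.

Let $T_i$ be the number of plays of route $i$. Let $P$ and $P_{i,j}$ be the laws of the history in the two instances. The Bretagnolle–Huber inequality [24, Thm. 14.2] states that $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ for every event $A$. With $A=\{T_i>T/2\}$, it shows that the two regrets sum to at least $\frac{T\Delta}4\exp(-\mathrm{KL}(P,P_{i,j}))$. Consistency therefore forces

$$\mathrm{KL}(P,P_{i,j})\ge(1-o(1))\log T.$$

*The term $\rho$.* Take $h=\rho$ and $j=1$. Only one coordinate of the route's shared cost vector changes. The chain rule gives $\mathrm{KL}(P,P_{i,1})\le16\delta^2\,\mathbb ET_i$. Hence

$$R(T)\ge\Delta\sum_{i\ge2}\mathbb ET_i\ge(1-o(1))\frac{E\rho\log T}{192\Delta}.$$

*The beam term.* Take $h=1$. By the chain rule and (15), the average of $\mathrm{KL}(P,P_{i,j})$ over $j$ is at most $512\Delta^2\,\mathbb ET_i/m$. Hence

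$$R(T)\ge(1-o(1))\frac{Em\log T}{1536\Delta},\qquad\text{where }m\ge\tfrac12\min\{B,\kappa^{2/3}\}.$$

Choose whichever of the two instances gives the larger bound. □

### D. Proof of Theorem 3

Let $\tau=\lceil\log_2(8L)\rceil$. Take $q=O(\log^2L)$ and $\sigma_0,\sigma_1$ from Fact 4, and write $\pi_s=\sigma_s(z\ne0)$. Choose $C_0$ so that $E\ge3qL$. Use the profiles of Appendix VIII-C with $\delta=6\Delta/L$.

*The network.* There is one reference route of $L$ links. Each of its links has the reference profile with $y=\frac12-\delta(\pi_0+\frac14)$. There are also $n=\lfloor(E-L)/(qL)\rfloor\ge E/(3qL)$ disjoint candidate routes. Each has $L$ hops, and each hop consists of $q$ parallel links. All costs are independent.

*The priors.* A candidate route of *type* $s\in\{0,1\}$ is generated as follows. Each hop independently draws $z\sim\sigma_s$. Its $i$-th link is plain if $z_i=0$. If $z_i=1$, the link has profile $\psi_j$ for an independent uniform $j\le m$. To break ties, add $i\delta/(12q)$ to all means of the $i$-th link. The bound (15) remains valid after this shift.

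Call the route *typical* if the fraction of its hops with $z\ne0$ is within $1/12$ of $\pi_s$. By Hoeffding's inequality, this fails with probability at most $2\exp(-L/72)\le1/16$.

The best cost in a hop exceeds $\frac12-\delta\mathbf 1\{z\ne0\}$ by an amount in $[0,\delta/12]$. So the best cost of a typical type-0 route exceeds $Ly$ by an amount in $[\Delta,2.5\Delta]$. Since $\pi_1\ge\pi_0+2/3$, the best cost of a typical type-1 route is at most $Ly-1.5\Delta$.

The family consists of all instances whose candidate routes are typical, with at most one route of type 1. If none has type 1, then $\Delta\le\Delta_{\min}\le3\Delta$. If one has type 1, then every action off that route has gap at least $\Delta$, and

$$\Delta_{\min}\ge\min\{D_L,\delta/(12q)\}\ge\min\{D_L,\Delta/E\}.$$

*The two types are hard to distinguish.* Let $N=\lfloor m/(32q\delta)^2\rfloor\le T/2$. Fix a candidate route, and let $A$ be the event that it is played more than $N$ times. Stop the history at round $T$, or just after the route is selected for the $(N+1)$-th time and before its costs are seen. The stopped history determines $A$.

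Fix one hop of the route and all parameters outside that hop. Let $\mathbb E_0$ denote expectation when all $q$ links of the hop are plain. Let $Z_i$ be the likelihood ratio of the observations on link $i$, for the uniform mixture of dipped profiles against the plain profile. When $z\sim\sigma_s$, the density of the stopped history with respect to the all-plain law is

$$\mathbb E_{z\sim\sigma_s}\prod_{i=1}^q\big(1+z_i(Z_i-1)\big)=\sum_{I\subseteq\{1,\dots,q\}}\mathbb E_{\sigma_s}\Big[\prod_{i\in I}z_i\Big]\prod_{i\in I}(Z_i-1).\tag{16}$$

Consider any adaptive strategy that uses link $i$ at most $N$ times. Convexity of KL, the chain rule, (15) and Pinsker's inequality give

$$\mathbb E_0|Z_i-1|\le\sqrt{256N\delta^2/m}\le1/(2q).$$

For a history of link $i$, let $\Psi_i$ be the supremum of the conditional $\mathbb E_0$-expectation of the final $|Z_i-1|$. The supremum is over all adaptive continuations with at most $N$ uses of the link in total. Initially $\Psi_i\le1/(2q)$. Since stopping is allowed, $\Psi_i\ge|Z_i-1|$ at all times.

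By its definition, $\Psi_i$ does not increase in conditional expectation when link $i$ is used once more. Each round uses at most one link of the hop. So $\prod_{i\in I}\Psi_i$ is a nonnegative supermartingale, and

$$\mathbb E_0\prod_{i\in I}|Z_i-1|\le(2q)^{-|I|}.$$

By Fact 4, the terms of (16) with $|I|<\tau$ are the same for $s=0$ and $s=1$. The other coefficients differ by at most 1. So the total variation distance between the two laws is at most

$$\frac12\sum_{j\ge\tau}q^j(2q)^{-j}=2^{-\tau}.$$

Switch the $L$ hops from $\sigma_0$ to $\sigma_1$ one at a time. The probability of $A$ changes by at most $L2^{-\tau}\le1/8$. Conditioning each type on being typical adds at most another $1/8$. Thus, for any fixed parameters on the other routes, the probabilities of $A$ under the two conditioned priors differ by at most $1/4$.

*Conclusion.* Suppose the route has type 1 in a member of the family. On $A^c$ the regret is at least $T\Delta/2$. The hypothesis on the policy gives $\Pr(A)\ge3/4$.

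Now draw all candidate routes independently from the conditioned type-0 prior. By the preceding comparison, each is played at least $N+1$ times with probability at least $1/2$. The average regret is therefore at least

$$\frac{n\Delta(N+1)}2\ge\frac E{6qL}\cdot\frac{\Delta m}{(32q\delta)^2}=\Omega\Big(\frac{ELm}{q^3\Delta}\Big).$$

Some member with no type-1 route has at least this regret. Finally, $m=\Omega(\min\{B,1+(\kappa/L)^{2/3}\})$ and $q^3=O(\log^6L)$. □

**Remark:** Parallel links are not essential in either lower bound. Follow each link by a new relay and an independent link with the reference profile of minimum $1/2$. This doubles the number of links and the path length, and leaves the arguments unchanged.

### E. Useful Facts

**Fact 1.** *For independent $Z_i\in[0,1]$ and either sign,*

$$\mathbb E\exp\Big(\pm\sum_i(Z_i-\mathbb EZ_i)-\sum_i\mathbb EZ_i^2\Big)\le1.$$

*Hence $|\sum_i(Z_i-\mathbb EZ_i)|\le\sum_i\mathbb EZ_i^2+x$, except with probability $2\exp(-x)$.*

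*Proof.* For $|z|\le1$ we have $\exp(z)\le1+z+z^2$. So $\mathbb E\exp(\pm Z_i)\le\exp(\pm\mathbb EZ_i+\mathbb EZ_i^2)$. Multiply over $i$ and apply Markov's inequality. □

**Fact 2.** *If $X\ge0$, $\mathbb EX^2\le1$ and $w>0$, then $0\le\mathbb EX-\mathbb E\min\{X,1/w\}\le w/4$.*

*Proof.* Use $(x-1/w)_+\le wx^2/4$. □

**Fact 3.** *For either cost family of Section V and means $x,x'\in[1/3,2/3]$, the second moments are at most 1, and $\mathrm{KL}(x,x')\le16(x-x')^2$.*

*Proof.* Both are natural exponential families. So $\mathrm{KL}(x,x')=\int_x^{x'}(u-x)/v(u)\,du$, where $v(u)$ is the variance at mean $u$. Here $v(u)=u(1-u)$ or $v(u)=u^2-u/8$. On $[1/3,2/3]$, both satisfy $v(u)\ge1/32$ and $v(u)+u^2\le1$. □

**Fact 4.** *For every integer $\tau\ge1$ there are $q=O(\tau^2)$ and distributions $\sigma_0,\sigma_1$ on $\{0,1\}^q$ that agree on all moments of degree less than $\tau$ and satisfy $\sigma_1(z\ne0)-\sigma_0(z\ne0)\ge2/3$.*

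*Proof.* Nisan and Szegedy [21] proved that a real polynomial within $1/3$ of $\mathbf 1\{z\ne0\}$ on all of $\{0,1\}^q$ has degree $\Omega(\sqrt q)$. Choose $q=O(\tau^2)$ so that this degree is at least $\tau$.

By linear programming duality, there is a function $\phi$ with $\sum_z|\phi(z)|=1$ that is orthogonal to all polynomials of degree less than $\tau$ and has $\sum_{z\ne0}\phi(z)\ge1/3$. Since $\phi$ is orthogonal to constants, its positive and negative parts each have mass $1/2$. Take $\sigma_1=2\phi_+$ and $\sigma_0=2\phi_-$. □
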